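# Uncomputability and Regret Lower Bounds for Repeated Games Against Statistical Adversaries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An opponent in a repeated game can be simple because it has few states, because it recalls few rounds, or because it reacts only to averages, as Smale's strategies for the prisoner's dilemma do [17]. Freund, Kearns, Mansour, Ron, Rubinfeld and Schapire [6] studied the problem of learning to play against opponents of the last kind. A *statistical adversary* chooses its next action from the frequencies with which the four outcomes of a $2\times2$ game have occurred so far. Their main example of a game is *contract*, in which the learner is paid only when both players play 1.

Freund et al. treated adversaries that play 1 on an intersection of $d$ half-planes of positive slope in two of these frequencies. They gave an efficient algorithm that mispredicts such an adversary $O(d\log^2N)$ times in $N$ rounds, and so plays contract nearly optimally. They presented this as a first step toward more complicated functions of the statistics.

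In this paper we ask how far the class can be enlarged and how far the bound can be lowered. Our main result is that arbitrary Boolean combinations of linear tests of the four frequencies are already out of reach. There is a *single* adversary of this kind, with integer coefficients, against which some strategy earns a long-run contract payoff of at least $0.99$, while every algorithm is paid only finitely often. The algorithm may know the adversary, toss coins, and use unlimited time.

Adversaries with no good computable response were constructed by Knoblauch [10], Fortnow and Whang [5], and Nachbar and Zame [16]. Dargaj and Simonsen [4] characterized the games in which a computable strategy can have no computable best response. The adversaries in that work run Turing machines to decide when to punish. Ours applies a fixed list of linear tests to four frequencies, and does not even know the round number. Andrade, Frongillo and Piliouras [1] embed computation in a different setting, that of continuous-time learning dynamics in games with many actions.

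The idea is that frequencies hide the scale of the counts from the adversary, but the scale still decides which frequencies can be hit *exactly*. A player who must pass through one prescribed ratio and avoid another is therefore being tested for divisibility. By a construction of Conway [3], divisibility tests and multiplications are enough to run any program.

The paper has two parts. In Section 3 we construct this adversary and classify all $2\times2$ games. If the learner's best payoff is available whatever the adversary does, then Boolean combinations of linear tests can be learned efficiently. In every other game, one of them defeats all algorithms. Our adversary uses equality tests, and we show that some such fragility is unavoidable.

In Section 4 we return to intersections of $d$ half-planes of positive slope. We show that every strategy suffers regret $\Omega(d\log(N/d^2))$ once $N/d^2$ exceeds a constant, and that an efficient algorithm achieves $O(d\log N)$. So for $d\le N^{1/2-\gamma}$, with $\gamma>0$ fixed, exactly one logarithm can be removed from the bound of [6].

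## 2 Models and Definitions

We use the model of [6]. In each round the learner and the adversary simultaneously choose bits $a$ and $b$. The learner then sees $b$ and receives $G_{a,b}$. In *contract* $G_{a,b}=ab$. In *penny-matching* $G_{a,b}$ is 1 if $a=b$ and 0 otherwise. A round with $a\neq b$ is a *mismatch*.

We write $PAYOFF^N_f(g)$ for the expected average payoff of strategy $g$ over the first $N$ rounds against adversary $f$. The *regret* of $g$ is
$$N\cdot\Big(\max_{g'}PAYOFF^N_f(g')-PAYOFF^N_f(g)\Big).$$
A strategy is *$\epsilon$-good* against $f$ if its regret is at most $\epsilon N$ for all $N$ beyond some $N_0$, called its *initialization time*.

An *algorithm* is a strategy computed by a Turing machine with a fair coin and no time bound. An *efficient strategy learning algorithm* for a class is $\epsilon$-good against each member $f$ for every $\epsilon>0$. Its initialization time must be polynomial in $1/\epsilon$ and the size of $f$, and its time per round polynomial in these and $N$.

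Let $n_{ab}$ be the number of past rounds in which the learner played $a$ and the adversary played $b$, and let $p_{ab}$ be the corresponding fraction. As in [6], the fractions are 0 before play begins. A *statistical adversary* is a Boolean function of the $p_{ab}$. It is *polyhedral with $d$ tests* if its value is determined by the signs (negative, zero or positive) of $d$ affine functions of the $p_{ab}$. We take its size to be at least $d$. After the first round, each test is the sign of a homogeneous linear form in the counts $n_{ab}$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Games Against Polyhedral Statistical Adversaries

### 3.1 An Adversary That Defeats Every Algorithm

Learning can fail for a dull reason: two adversaries may look alike until the learner has made an irreversible error. The following theorem concerns one known adversary, so the obstacle is purely computational. It also excludes earning any constant fraction of the optimum.

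**Theorem 3.1** *For every $\eta>0$ there is a polyhedral statistical adversary $f$ with integer coefficients such that, in contract:*

*(a) some strategy $g$ has $\liminf_N PAYOFF^N_f(g)\ge1-\eta$;*

*(b) every algorithm $A$ is paid in only finitely many rounds, with probability 1. Hence $PAYOFF^N_f(A)\to0$.*

**Proof:** We make the adversary enforce an arithmetic program, and then choose a program that can run forever but has no computable infinite run.

A *program* consists of two disjoint finite sets of rationals greater than 1, called *exits* and *gaps*. There is at least one exit, and all numerators and denominators are coprime to 30. For positive integers $s,s'$, write $s\to s'$ if $s'=\rho s$ for an exit $\rho$ and there is no gap $\kappa<\rho$ for which $\kappa s$ is an integer. A *chain* is an infinite sequence $s_0\to s_1\to\cdots$.

Fix a program with largest exit $\rho^*$. Let $\Lambda\ge5$ be a power of 5 with $\Lambda/(\Lambda+10)\ge1-\eta$, and put
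$$x=n_{11}/\Lambda,\qquad y=n_{00}/2,\qquad z=n_{10}/3.$$
Let $S$ be the union of the following four sets:
$$\begin{aligned}
S_0&=\{x=0\},\\
S_x&=\{y=z,\ \ x\le\rho^*z,\ \ x\ne\kappa z\text{ for every gap }\kappa\},\\
S_y&=\{x=\rho z\text{ for some exit }\rho,\ \ z\le y\le x\},\\
S_z&=\{x=y,\ \ z\le x\}.
\end{aligned}$$
Call the counts *balanced* if $n_{01}=n_{00}+n_{10}$. The adversary plays 1 exactly when the counts are balanced and $(x,y,z)\in S$. All these conditions are homogeneous, so this is a polyhedral statistical adversary.

Suppose the counts are balanced and $(x,y,z)\in S$, as they are at the start. If the learner plays 1, it is paid and $x$ grows by $1/\Lambda$. If it plays 0, the balance is broken and the adversary plays 0 in the next round. That round restores the balance, and the learner's action in it decides whether $y$ grows by $1/2$ or $z$ grows by $1/3$.

If the counts are ever balanced with $(x,y,z)\notin S$, the adversary plays 0. Then $n_{00}+n_{10}>n_{01}$, and it plays 0 forever. So a play is a walk from the origin, with three kinds of steps, that must stay in $S$.

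**Lemma 3.2** *In a play with infinitely many payments, the values $s>0$ for which the walk visits $(s,s,s)$ form a chain. Conversely, every chain arises from a play whose average payoff has limit inferior at least $\Lambda/(\Lambda+10)$.*

**Proof:** The denominators of $x$, $y$ and $z$ are powers of 5, 2 and 3 respectively. Hence $y$ and $z$ are integers on $S_x$, and $x$ and $y$ are integers on $S_z$. Since exits involve none of these primes, $x$ and $z$ are integers on $S_y$.

Consider a step between two points of $S$ that ends with $x>0$. The coordinate that moves is a non-integer at one of the two endpoints. That endpoint must lie in the set named after this coordinate. This gives three rules:

- An $x$-step requires $y=z$.
- A $y$-step requires that $x=\rho z$ be an integer for some exit $\rho$, and that $y\le x$ after the step.
- A $z$-step requires $x=y$, and that $z\le x$ after the step.

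Now take a play with infinitely many payments, so that its walk stays in $S$. The first $x$-step has $y=z=s$ for an integer $s$, and $s>0$ because $(1/\Lambda,0,0)\notin S$. No $z$-step is possible from a point $(x,s,s)$ with $x>0$. So $x$ runs through the multiples of $1/\Lambda$, passing $s$, until the walk takes a $y$-step.

The walk must take this step by the time $x=\rho^*s$, and can take it only at an integer $x=\rho s$. For each gap $\kappa$ the point $(\kappa s,s,s)$ lies outside $S$. The number $\kappa s$ is a multiple of $1/\Lambda$ exactly when it is an integer. Therefore $s\to\rho s$.

From then on the rules force $y$-steps until $y=x$, and then $z$-steps until $z=x$. The walk is now at $(\rho s,\rho s,\rho s)$, and the argument repeats.

Conversely, given a chain, walk within $S_0$ to $(0,s_0,s_0)$ and then follow the route just described. This route stays in $S$. Once it reaches $(s_0,s_0,s_0)$ we always have $y,z\le x$. The number of rounds played is then at most
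$$\Lambda x+2(2y+3z)+1\le(\Lambda+10)x+1,$$
and $\Lambda x$ of them have been paid. □(Lemma 3.2)

The learner chooses $s_0$, so our program has to behave correctly from every starting value. Kurtz and Simon [11] met the same difficulty in their work on generalized Collatz functions.

For a predicate $\chi$ on the natural numbers, a *$\chi$-branch* is an infinite sequence $X_1,X_2,\ldots$ such that $\chi(X_i)$ holds and $X_{i+1}\in\{2X_i,2X_i+1\}$ for all $i$.

**Lemma 3.3** *From a primitive recursive predicate $\chi$ one can construct a program with two properties. If there is a $\chi$-branch, then there is a chain. Also, one Turing machine computes a $\chi$-branch from any chain.*

**Proof:** We use counter machines with four kinds of instruction:

1. Add a constant $a\ge0$ to counter $r$ and go to $j$.
2. If counter $r$ is positive, decrement it and go to $j$. Otherwise go to $j'$.
3. Go to $j$ or $j'$, nondeterministically.
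4. Halt.

By inserting additions of 0, we may assume that no instruction jumps to itself.

Every primitive recursive function is computed by a loop program [15]. In terms of counters, this is code built from additions by concatenation and by loops of the form "while $r>0$, decrement $r$ and run $B$", where $B$ does not touch $r$. Clearing and copying can also be done with such loops. By induction on its structure, such code reaches its end when started at *any* instruction with *any* counter values. If it begins by clearing its scratch counters, it computes correctly whenever it is entered at the top.

Our machine repeats the following cycle. It chooses a bit nondeterministically, replaces a counter $X$ by $2X$ plus that bit, evaluates $\chi(X)$, and halts if $\chi(X)$ fails. The update and the evaluation use code of the kind just described.

An infinite run from any configuration therefore visits the choice instruction infinitely often. The values of $X$ at the second and later visits form a $\chi$-branch. Conversely, any $\chi$-branch gives an infinite run.

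We now encode the machine as Conway does [3]. Assign distinct primes greater than 7 to the instructions and counters, writing $\pi_i$ for instruction $i$ and $\lambda_r$ for counter $r$. Make a list that begins with the gaps $1/(\pi_i\pi_j)$ for all $i\le j$. Then append entries for each instruction $i$, according to its kind:

1. the exit $\lambda_r^a\pi_j/\pi_i$;
2. the exit $\pi_j/(\pi_i\lambda_r)$, the gap $1/(\pi_i\lambda_r)$ and the exit $\pi_{j'}/\pi_i$, in this order;
3. the exits $\pi_j/\pi_i$ and $\pi_{j'}/\pi_i$;
4. nothing.

Multiply the entries by powers of 7 so that they exceed 1 and increase strictly along the list. This does not change which entries have an integer product with a given $s$.

If $s$ contains no instruction prime, no exit applies. If it contains two or more, counted with multiplicity, an initial gap blocks every exit. Otherwise $s$ encodes a configuration: its instruction prime gives the instruction, and the exponent of $\lambda_r$ gives counter $r$. In this case the successors of $s$ under $\to$ encode exactly the successors of that configuration. So every chain encodes an infinite run, and every infinite run is encoded by a chain. □(Lemma 3.3)

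Call an infinite bit sequence $u_1u_2\cdots$ *consistent* if $u_e$ equals the output of the $e$th Turing machine on input $e$ whenever that machine halts and outputs a bit. Consistent sequences exist. None is computable, because a machine computing $e\mapsto1-u_e$ would violate consistency at its own index.

Let $\chi(X)$ say that $X$ has binary expansion $1u_1\cdots u_n$ for some $n\ge0$, and that no machine $e\le n$ violates the condition on $u_e$ within $n$ steps. This predicate is primitive recursive. A $\chi$-branch exists, and every $\chi$-branch spells out a consistent sequence. Let $f$ be the adversary for the program given by Lemma 3.3. Part (a) now follows from Lemma 3.2.

For (b) we use the majority argument of Jockusch and Soare [9]. Suppose $A$ is paid infinitely often with positive probability. Simulate $A$ against $f$ and decode the play using the two lemmas. This gives a probabilistic machine that outputs a consistent sequence with positive probability. By the Lebesgue density theorem, we can fix a finite prefix of its coin tosses so that this probability exceeds $2/3$.

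Given $e$, enumerate coin sequences until some bit is seen to be output in position $e$ with probability greater than $1/3$, and let $u_e$ be that bit. The search terminates. A bit that violates consistency has probability less than $1/3$, so it is never selected. We have computed a consistent sequence, which is impossible.

The claim about $PAYOFF^N_f(A)$ follows by bounded convergence. □(Theorem 3.1)

The same construction shows that the best long-run payoff cannot be approximated.

**Corollary 3.4** *There is a constant $d_0$ such that, for each fixed $0<\eta<1$, the following problem is undecidable. We are given a polyhedral adversary with integer coefficients and at most $d_0$ tests. We are promised that either some strategy has $\liminf_N PAYOFF^N_f\ge1-\eta$ in contract, or every play has finitely many payments. Decide which.*

**Proof:** Let $\chi_e(X)$ say that $X\ge1$ and that machine $e$ runs for more than $X$ steps on the empty input. A $\chi_e$-branch exists exactly when the machine never halts. The predicate is primitive recursive in $(e,X)$, and one addition loads $e$ into a cleared counter. So the number of tests does not depend on $e$. □(Corollary 3.4)

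Our adversary depends on exact arithmetic. The next proposition shows that this is unavoidable. In any example satisfying Theorem 3.1(b), every reachable count vector with $n_{11}>0$ lies within distance 2 of the region where the adversary plays 0.

**Proposition 3.5** *Let $f$ be polyhedral with integer coefficients. Suppose some play reaches a count vector $v$ after $T\ge1$ rounds, and $f=1$ at every nonnegative real vector within $\ell_\infty$ distance 2 of $v$. Then some algorithm has $\liminf_N PAYOFF^N_f\ge v_{11}/T$ in contract.*

**Proof:** We may assume $v_{11}>0$. Let $V_b=v_{0b}+v_{1b}$ and $N_b=n_{0b}+n_{1b}$. The algorithm first plays to $v$. After that it computes the adversary's next action $b$, and plays so as to keep $n_{1b}=\lfloor N_bv_{1b}/V_b\rfloor$.

Put $\lambda=N_1/V_1\ge1$. Whenever $\lambda V_0\le N_0<\lambda V_0+1$, the counts are within distance 2 of $\lambda v$, so the adversary plays 1. (If $V_0=0$, this is always the case.) Hence $N_0<\lambda V_0+1$ forever. So there are at least $\lambda v_{11}-1$ payments in at most $\lambda T+1$ rounds. □(Proposition 3.5)

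### 3.2 Other Games

Freund et al. distinguish games in which it is enough to predict the adversary from games in which the learner must influence it. For polyhedral adversaries, this distinction separates polynomial time from uncomputability.

**Theorem 3.6** *Let $G$ be a $2\times2$ game, and let $g_b=\max_aG_{a,b}$.*

*(a) If $g_0=g_1$, there is an efficient strategy learning algorithm for playing $G$ against the class of all polyhedral statistical adversaries.*

*(b) If $g_0\ne g_1$, there is a polyhedral statistical adversary against which no algorithm is $\frac13|g_1-g_0|$-good.*

**Proof:** For (b), rename the actions so that $G_{1,1}=g_1>g_0$, and take $f$ from Theorem 3.1. The strategy of that theorem earns $g_1-O(\eta)$ in the limit. An algorithm almost surely has bounded $n_{11}$, and every play satisfies $n_{01}\le n_{00}+n_{10}+1$. So the limit superior of its payoff is at most $(g_0+g_1)/2$. Now take $\eta$ small.

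For (a) we need a predictor. The one below applies the standard method of specialists [2, 7] to geometric features, in the spirit of Maass and Warmuth [13]. As in [6], it relies on the counts being small integers. A *cell* is an intersection of at most eight open or closed half-spaces in $\mathbb R^4$.

**Lemma 3.7** *There is a deterministic predictor, running in time polynomial in $N$, with the following property. If the nonzero count vectors are covered by $K$ cells, and the adversary is constant on the nonzero count vectors of each cell, then it makes $O(K\log N)$ mistakes in the first $N\ge2$ rounds.*

**Proof:** Ignore the first round. Work in epochs that end at rounds $T=2,4,16,256,\ldots$, squaring each time.

By Cramer's rule, every half-space meets $\{0,\ldots,T\}^4$ in the same set as some half-space with integer coefficients bounded by $T^{O(1)}$. A *specialist* is a cell with such coefficients, together with a bit. There are $T^{O(1)}$ specialists, and each starts the epoch with weight 1.

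Predict by a weighted vote of the specialists whose cells contain the current counts. After a mistake, double the weights of the voters that were right, and set the weights of the other voters to 0. The total weight never increases. So a specialist that is never wrong is doubled only $O(\log T)$ times, and each of the $K$ cells accounts for $O(\log T)$ mistakes. The values of $\log T$ over the epochs used sum to $O(\log N)$. □(Lemma 3.7)

The frequencies lie in a tetrahedron, and an arrangement of $d$ planes in it has a triangulation with $O(d^3)$ simplices [14]. The cone over each relatively open simplex is a cell on which the adversary is constant. So the predictor makes $O(d^3\log N)$ mistakes. When $g_0=g_1$, a best response to the prediction earns the largest entry of $G$ in all other rounds. □(Theorem 3.6)

We do not know whether Theorem 3.1 holds for some adversary that depends only on $p_{00}$ and $p_{11}$.

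## 4 Games Against Intersections of Half-Planes

Let $\mathcal C_d$ be the class treated in [6, Theorem 4.3]. Each member is given by at most $d$ pairs of reals $(\alpha_j,\beta_j)$ with $\alpha_j>0$, and plays 1 exactly when $\alpha_jp_{11}+\beta_j<p_{00}$ for all $j$.

Lower bounds for on-line learning of geometric concepts, such as those of Maass and Turán [12], let an opponent choose the points to be classified. They do not apply here, because the points lie on a slowly moving trajectory that the learner steers. We have to build a polygon whose boundary is hard to predict along every trajectory.

**Theorem 4.1** *(a) There is a deterministic polynomial-time algorithm, which need not know $d$ or $N$, whose regret against every $f\in\mathcal C_d$ is $O(d\log N)$ in both contract and penny-matching.*

*(b) There are constants $c_0,C_0>0$ such that the following holds whenever $N\ge C_0d^2$. In either game, every randomized strategy, computable or not, has regret at least $c_0\,d\log(N/d^2)$ against some $f\in\mathcal C_d$.*

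For fixed $\gamma>0$ and large $N$, the optimal regret is therefore $\Theta(d\log N)$ when $d\le N^{1/2-\gamma}$. With no limit on $d$ it is $\Omega(\sqrt N)$. We do not know whether this last bound is tight.

**Proof:** Let $x_t$ be the number of $(1,1)$ rounds among the first $t$ rounds, and let $m_t$ be the number of mismatches. We call $m_t$ the *level*. Put $b_j=1/(1+\alpha_j)$ and $\sigma_j=(1-\beta_j)b_j$. Every pair $(\sigma_j,b_j)$ with $0<b_j<1$ arises in this way. At time $t\ge1$, meaning after $t$ rounds, the adversary plays 1 exactly when
$$x_t<H(t,m_t),\qquad\text{where } H=\min_j\ell_j\ \text{ and }\ \ell_j(t,m)=\sigma_jt-b_jm .$$
At time 0 it plays 1 exactly when $\sigma_j>b_j$ for all $j$.

*The upper bound.* The region where the adversary plays 0 is a union of $d$ half-planes. The region where it plays 1 splits into $O(d)$ relatively open triangles, segments and points. So playing the predictions of Lemma 3.7 gives $m_N=O(d\log N)$. This settles penny-matching.

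For contract, let $\theta$ be the point of $[0,1]$ nearest to $\min_j\sigma_j$. Considering the last payment shows that every play has $x_N\le\theta N+1$. At the last time $1\le t<N$ at which the adversary plays 0, we have $x_t\ge\theta t-m_t$, and every later matched round pays. Hence $x_N\ge\theta N-m_N-1$, and this also holds if there is no such time. The regret is at most $m_N+2$.

*The plan for the lower bound.* Put
$$k=\lfloor c_1\log(N/d^2)\rfloor,\qquad L=\frac N{dk},\qquad Z=\sqrt{L/d},$$
where $c_1$ is a small constant chosen later. We then take $C_0$ large, so that $k$ is large and $Z\ge(N/d^2)^{1/4}$ dominates any fixed power of $k$.

A learner that ends with at most $dk$ mismatches must bring the ratio $m_t/t$ down to $1/L$. We place $\Omega(d)$ sides of the polygon between the ratios $2/L$ and $1/L$, and make each side likely to cost $k$ mismatches to pass.

Side $j$ will have a known $\sigma_j$ and a hidden $b_j$. We choose $\sigma_j$ so that matched play probes $b_j$ much as a binary search would. To fit enough sides into the range we use slopes close to Farey fractions, an idea that goes back to Jarník [8]. Below, $\|\cdot\|$ denotes distance to the nearest integer.

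**Lemma 4.2** *For some $D$ with $cd\le D\le d$, there are numbers $0.62>\sigma_1>\cdots>\sigma_D>0.6$ with $\sigma_1-\sigma_D\le1/(20L)$, integers $Q_j\ge\sqrt L$, and widths $w_j\ge1/(2d)$ such that:*

*(i) $\|t\sigma_j\|\ge c/\max(t,Q_j)$ for all integers $t\ge1$;*

*(ii) $|\sigma_j-\sigma_{j'}|\ge1/(32Q_j^2)$ for all $j'\ne j$;*

*(iii) $\sum_jw_j<1$, and consecutive widths are within a constant factor of each other;*

*(iv) $j\,w_jL\ge cZQ_j$.*

**Proof:** Let $p_n/q_n$ run through $1/2,\,3/5,\,8/13,\ldots$, the Fibonacci ratios that increase to $(\sqrt5-1)/2$. They satisfy $p_{n+1}q_n-p_nq_{n+1}=1$ and $2\le q_{n+1}/q_n\le3$. Let $n_0$ be least with $q_{n_0}^2\ge20L$. The ratios with $n\ge n_0$ lie in a subinterval of $[0.6,0.62)$ of length at most $1/(20L)$.

Let $h$ be largest with $\sum_{i=0}^h36^i\le d$. We build blocks of slopes indexed by $i=0,\ldots,h$. For block $i$ put $n=n_0+h-i$ and $Q=6^iq_n$.

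Take all coprime pairs of positive integers $(u,v)$ with $6^i/2<\max(u,v)\le6^i$. Since $\sum_{p\text{ prime}}p^{-2}<1/2$, their number $D_i$ lies between $36^i/4$ and $36^i$. Each pair gives a different reduced fraction
$$\frac pq=\frac{up_n+vp_{n+1}}{uq_n+vq_{n+1}}\in\Big(\frac{p_n}{q_n},\frac{p_{n+1}}{q_{n+1}}\Big),\qquad Q/2<q\le4Q.$$
These fractions are at least $1/(16Q^2)$ from one another and from the ends of the interval.

For each fraction choose integers $p',q'$ with $qp'-pq'=1$ and $0\le q'<q$. With $\omega=100\sqrt2$, put
$$\sigma=\frac{p\omega+p'}{q\omega+q'},\qquad\text{so that}\quad0<\sigma-\frac pq\le\frac1{\omega q^2}<\frac1{32Q^2}.$$
Give this slope the parameter $Q$ and the width $2^{-(h-i)-1}/D_i$. Number all the slopes in decreasing order, which puts the blocks in the order $0,\ldots,h$.

All the claims except (i) and (iv) are now immediate. For (iv), an index $j$ in block $i$ satisfies $j\ge c\,36^i$ and $Q_j\le C\,6^i3^{h-i}\sqrt L$. Hence $jw_jL/Q_j\ge c\sqrt L/6^h\ge cZ$.

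For (i), let $x$ be an integer and put $y=p't-q'x$ and $z=qx-pt$. These are not both zero, and
$$\varepsilon:=|t\sigma-x|=\frac{|y-z\omega|}{q\omega+q'}.$$
We may assume $\varepsilon<1/(2\omega q)$, which forces $z\neq0$. From $z=q(x-t\sigma)+t(q\sigma-p)$ we get $1\le|z|\le\frac12+t/q$, and so $|z|\le2t/q$. Since $\omega$ is a quadratic irrational, $|y-z\omega|\ge c/|z|$. Therefore $\varepsilon\ge c/t$. □(Lemma 4.2)

*The adversary.* Let $\mu_0=2/L$ and $\mu_j=\mu_{j-1}-w_j/L$, so that $\mu_D>1/L$. Let $(\nu_j,\nu_j']$ be the middle half of $[\mu_j,\mu_{j-1}]$, and call it *zone $j$*.

Toss a fair coin to set $\bar b_D$ to $0.1$ or $0.8$. Define $\bar b_j=\bar b_{j+1}+(\sigma_j-\sigma_{j+1})/\mu_j$ for $j<D$. Then choose the $b_j$ independently and uniformly from the intervals $[\bar b_j,\bar b_j+\delta_j]$, where $\delta_j=c_2Lw_j/Q_j^2$ and $c_2$ is a small constant.

Either all the $b_j$ lie in $[0.1,0.2]$ or all lie in $[0.8,0.9]$. So the adversary is in $\mathcal C_d$, and the coin determines its first action. We also claim that
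$$H=\min(\ell_1,\ldots,\ell_j)\ \text{ when } m/t>\nu_j,\qquad H=\ell_j\ \text{ when } m/t\text{ is in zone }j.\tag{1}$$
To see this, let $\bar\ell_i=\sigma_it-\bar b_im$. Then
$$\bar\ell_{i+1}-\bar\ell_i=m(\sigma_i-\sigma_{i+1})(1/\mu_i-t/m).$$
If $i>j$ and $m/t>\nu_j$, then (ii) and (iii) give $\bar\ell_i-\bar\ell_j\ge\bar\ell_i-\bar\ell_{i-1}\ge cmLw_i/Q_i^2$. If $i<j$ and $0<m/t\le\nu_j'$, they give the same bound through $\bar\ell_i-\bar\ell_{i+1}$. Since $\ell_i\ge\bar\ell_i-\delta_im$ and $\ell_j\le\bar\ell_j$, claim (1) holds for small $c_2$.

It suffices to bound the expected regret of a deterministic learner against this random adversary. The first round is a mismatch with probability $1/2$, independently of the offsets $b_j-\bar b_j$. Until the last step of the proof we condition on this event, so that $m_1=1$.

*Matched play.* Put $e_t=H(t,m_t)-x_t$, so the adversary plays 1 exactly when $e_t>0$. A mismatch changes $e_t$ by at most 1. A matched round preserves $|e_t|\le1$, and reduces $|e_t|$ by at least $1/3$ if it exceeds 1. Thus $|e_t|\le m_t$, and $3m$ matched rounds at level $m$ bring $|e_t|$ down to at most 1.

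We need the following fact. Suppose two values $b<b'$ of $b_j$ produce the same play through $u\ge CQ_j$ consecutive matched rounds at level $m$. Suppose also that, under both values, $H=\ell_j$ throughout these rounds and $|e_t|\le1$ at their start. Then
$$m(b'-b)\le C/u.\tag{2}$$
Indeed, after two of these rounds, $e_t$ under $b$ stays in $(\sigma_j-1,\sigma_j]$ and advances by $\sigma_j$ modulo 1. By Dirichlet's theorem there is a reduced fraction $a/r$ with $r\le u-2$ and $|r\sigma_j-a|\le1/(u-2)$. By (i), $r\ge cu$. So $r$ consecutive values of $e_t$ lie, modulo 1, within $1/r$ of the $r$ points of an equally spaced grid. One of these values therefore lies in $(0,C/u]$. At that time the adversary plays 1 under $b$, and hence also under $b'$. This means $e_t-m(b'-b)>0$, which proves (2).

*The phases.* Let play continue indefinitely. Put $\tau_0=1$, and let $\tau_j$ be the first time $t\ge1$ with $m_t/t\le\nu_j$. *Phase $j$* consists of the times $\tau_{j-1}\le t<\tau_j$. By (1), the play up to time $\tau_j$ depends only on $b_1,\ldots,b_j$. Call phase $j$ *cheap* if it ends, starts at level at least $j/2$, and contains fewer than $k$ mismatches.

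**Lemma 4.3** *Given any values of $b_1,\ldots,b_{j-1}$, phase $j$ is cheap with probability at most $1/100$.*

**Proof:** The given values fix the play up to time $\tau_{j-1}$. We may assume that this time is finite and that its level $M$ is at least $j/2$. Write $Q=Q_j$ and $w=w_j$. By Lemma 4.2,
$$MwL\ge cZQ\qquad\text{and}\qquad wL\ge Z^2/2.\tag{3}$$
In particular $\delta_j\ge1/(QM)$. So we can cut the range of $b_j$ into equal intervals whose length lies between $1/(2Q(M+k))$ and $1/(Q(M+k))$. Condition on $b_j$ lying in one of them, $J_0$.

We arrange the values of $b_j$ in a tree with root $J_0$. A node at depth $i$ is the set of values that produce one particular history up to the $i$th mismatch of the phase.

Fix a node $J$ of depth $i<k$, at level $m=M+i$. Since the learner is deterministic, there is a unique continuation in which every round is matched. Follow it to the end of the phase, and let $J(t)$ be the set of values in $J$ that agree with it up to time $t$.

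Put $H'=\min_{j'<j}\ell_{j'}$, with $H'=\infty$ if $j=1$. At time $t$ the adversary plays 1 exactly when $x_t<H'(t,m)$ and $b_j$ is below the *threshold* $(\sigma_jt-x_t)/m$. So all nodes and all the sets $J(t)$ are intervals. The children of $J$ are the nonempty sets $J(t)\setminus J(t+1)$.

We claim that, for an absolute constant $C_1\ge2$,
$$\sum_{J'\text{ child of }J}\sqrt{|J'|}\le C_1\sqrt{|J|}.\tag{4}$$
Assume $|J|>0$. Call $t$ a *cut* if $J(t+1)$ and $J(t)\setminus J(t+1)$ are both nonempty. At most one child does not come from a cut, so we may assume there is a first cut $t_0$. The threshold of a cut $t$ lies in the closure of $J(t)$. By (i), cuts at times $t<t'$ have thresholds at least $c/(m\max(t'-t,Q))$ apart.

At time $t_0$ we have $x_{t_0}<H'$, and $|\ell_j-x_{t_0}|\le m|J|\le1/Q$ for every value in $J$. Hence $|e_{t_0}|\le1$ and $\ell_j\le H'+1/Q$ for all these values. By (ii), each matched round lowers $\ell_j-H'$ by at least $1/(32Q^2)$. So $H=\ell_j$ from time $t_0+32Q$ on. It follows that
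$$m\,|J(t_0+u)|\le C/u$$
for every $u\ge1$ within the phase. For $u$ above a large multiple of $Q$ this is (2), and for smaller $u$ it follows from $m|J|\le1/Q$.

Put $U=1/(m|J|)\ge Q$. The cuts before time $t_0+U$ have thresholds at least $c|J|$ apart, so there are $O(1)$ of them. For an integer $r\ge0$, consider the cuts with $2^rU\le t-t_0<2^{r+1}U$. Their thresholds are at least $c2^{-r}|J|$ apart, and lie in an interval of length at most $C2^{-r}|J|$. So there are $O(1)$ such cuts, and each gives a child of length at most $C2^{-r}|J|$. Summing the square roots over $r$ proves (4).

Now suppose the phase is cheap. Let $t'$ be the last time before $\tau_j$ with $m_{t'}/t'>\nu_j'$. Then $t'\ge\tau_{j-1}-1$. Also $m_{t'}\ge M$, because a mismatch never lowers $m_t/t$. So
$$\tau_j-t'>m_{t'}(1/\nu_j-1/\nu_j')\ge MwL/8.$$
All times strictly between $t'$ and $\tau_j$ belong to zone $j$ and to phase $j$. They include fewer than $k$ mismatches, so they include $W=\lfloor MwL/(16k)\rfloor$ consecutive matched rounds.

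Thus $b_j$ lies in some node $J$ of depth less than $k$, and agrees with that node's matched continuation through its first $W$ rounds in zone $j$. By (3), $W/2$ exceeds both $3(M+k)$ and $CQ$. The first half of these rounds brings $|e_t|$ down to at most 1, and (2) applies to the second half. So the values in $J$ with this property form a set of diameter at most $\Delta=C/(MW)$. Its measure is at most $\min(\Delta,|J|)\le\sqrt{\Delta|J|}$.

By (4), the sum of $\sqrt{|J|}$ over all nodes of depth less than $k$ is at most $C_1^k\sqrt{|J_0|}$. By (3), $\Delta/|J_0|\le Ck^2/Z$. The probability that the phase is cheap is therefore at most
$$C_1^k\sqrt{\Delta/|J_0|}\le Ck\,C_1^k\,(N/d^2)^{-1/8}.$$
Choose $c_1$ so that $C_1^k\le(N/d^2)^{1/16}$. The bound is then below $1/100$ when $C_0$ is large. □(Lemma 4.3)

By the lemma, the probability that at least half of the first $j$ phases are cheap is at most $2^j100^{-j/2}=5^{-j}$. So with probability at least $3/4$ this happens for no $j$. In that event, induction on $j$ gives $m_{\tau_j}\ge1+jk/2$ whenever $\tau_j$ is finite.

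If $\tau_D\le N$, then $m_N\ge Dk/2$. If $\tau_D>N$, then $m_N>N/L=dk$. Removing the conditioning on the first round, we get $E[m_N]\ge cdk$. This is the claim for penny-matching.

In contract, matching every round gives $x_N\ge\sigma_DN-1$. In an arbitrary play, a last payment at time $t\ge1$ gives
$$x_N\le\sigma_Dt-0.1\,m_t+1\le\sigma_DN-0.1\,m_N+1,$$
because $m_N-m_t\le N-t$. The final bound also holds if there is no such payment. So the expected regret is at least $0.1\,E[m_N]-2\ge cdk$. □(Theorem 4.1)

We end with the assumption of positive slope. Theorem 4.1 of [6] is stated for a single line of any slope, although its proof covers $\alpha>0$ and defers the other cases. If the size of an adversary is the number of bits in its coefficients, that statement fails for negative slopes.

**Proposition 4.4** *For every integer $K\ge30$ there are two adversaries of the form $\alpha p_{11}+\beta<p_{00}$, with $\alpha<0$ and coefficients of $O(\log K)$ bits, such that every strategy has contract regret greater than $K/7$ at round $K$ against one of them.*

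**Proof:** For $\rho\in\{1,2\}$ take $\beta=1-1/K$ and $\alpha=-1+(1+\rho)/K$. The adversary plays 1 exactly when $n_{00}-\rho n_{11}>(K-1)m$, where $m$ is the number of mismatches.

Under matched play the two adversaries begin $0,1,0,1$ and $0,1,0,0$. So against one of them the learner mismatches within four rounds with probability at least $1/2$. It is then paid at most once in the first $K$ rounds. Matched play is paid at least $(K-1)/3$ times, so the regret is at least $(K-4)/6>K/7$. □(Proposition 4.4)
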